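# The Minimum Budget for Crowdsourced Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester who buys real-valued answers from a crowd needs to know how many answers per task a mean squared error $\varepsilon$ requires. We determine this number, minimized over all ways of assigning tasks and combining answers. For workers who may be biased or non-Gaussian, and tasks of unequal difficulty, it is $(\kappa+o(1))/\varepsilon$, where $\kappa$ is the value of a control problem for a single worker. For Gaussian workers with an arbitrary distribution of variances, we also give closed forms that hold at every $\varepsilon$ up to absolute constants. They show that the freedom to dismiss workers is worth as much as replacing each worker by the best of $r$, where $r$ is the number of tasks a worker can take. Finally, we give an iterative algorithm that uses no prior and attains the optimal non-adaptive constant for such workers on every regular assignment graph.

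## 1 Introduction

Crowdsourcing platforms sell answers one at a time, and the people who supply them differ greatly in quality. A requester must decide who is asked what and how the answers are combined, knowing neither the truth nor the reliability of any worker. The basic quantity is the least number of answers per task with which a target accuracy can be reached.

For classification, Karger et al. (2014) found this number up to constants in the worst case over crowds, and Khetan and Oh (2016) treated tasks of unequal difficulty. For regression, the question was posed by Ok et al. (2017). They fix a random regular assignment and a known finite set of worker variances, and show that belief propagation approaches an oracle as workers answer more tasks. They also show that it is Bayes-optimal for two close variances and large enough worker degree. This leaves open the value of the minimum budget, whether another assignment does better, and what adaptivity is worth. They name worker biases and task difficulties as further open directions.

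**Contribution.** We consider three kinds of schemes: those that fix the assignment in advance, those that choose each worker's tasks when she arrives, and those that choose one question at a time.

- Theorem 1 gives the exact asymptotic minimum budget for each kind, in a model that includes biases and difficulties. Its lower bound holds at every accuracy.
- Theorem 2 gives the three budgets at every accuracy, up to absolute constants, for unbiased Gaussian workers. Nothing is assumed about the distribution of variances.
- Theorem 3 concerns inference from a given assignment in the same Gaussian model. One polynomial-time algorithm attains the constant of Theorem 1 on every regular graph, without knowing the crowd. The graph need not be random or tree-like, and the redundancy need not grow with the number of tasks.

**Related work.** Karger et al. (2014) showed that choosing tasks upon a worker's arrival gains only a constant factor in worst-case classification, and argued that larger gains require tracking workers. Theorems 1 and 2 quantify both effects for regression, crowd by crowd. Liu et al. (2013) study control questions with known answers. No answer is known in our setting.

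When all workers answer the same tasks, the problem is to estimate a common mean under unknown variances. The weights behind inequality (4), and the loss of two observations per source, go back to Bartlett (1936) and Neyman and Scott (1948). Efficient estimation of one location under an unknown noise law is due to Stone (1975) and Bickel (1982); see also Bickel and Klaassen (1986). In finite samples, Chierichetti et al. (2014) nearly match the known-variance rate in logarithmic dimension, and Compton and Valiant (2024) do so in dimension two up to logarithms. Han et al. (2026) obtain instance-dependent rates in dimension one, also up to logarithms. These works involve neither sparse assignments nor the choice of an assignment.

We borrow several tools. Using one coordinate to judge a sample and a sign balance to locate another comes from Compton and Valiant (2024). Intersecting confidence intervals follows Lepski's method as used by Devroye et al. (2023). We also use the van Trees argument (Gill and Levit, 1995), Le Cam's one-step correction, the logistic kernel of Schick (1987), and the prophet threshold of Samuel-Cahn (1984).

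## 2 Problem Formulation

### 2.1 Crowd Model

There are $n$ tasks. Task $i$ has an unknown position $\mu_i\in\mathbb R^d$ and a hidden difficulty class $z_i$, drawn independently from a finite set with probabilities $p_z>0$. Workers are in unlimited supply. Worker $u$ has a hidden type $\vartheta_u$, drawn independently from a law $\pi$, the *crowd*. She answers at most $r$ tasks, each at most once. Given the types and classes, the errors $A_{iu}-\mu_i$ of the answers are independent with densities $\varphi(\cdot\mid\vartheta_u,z_i)$.

Theorem 1 uses two conditions.

- **(A1)** Each $\varphi(\cdot\mid\vartheta,z)$ is positive and $C^1$, and $\iint\|\nabla\varphi\|^2/\varphi\;dx\,\pi(d\vartheta)<\infty$.
- **(A2)** The error laws $\int\varphi(\cdot\mid\vartheta,z)\,\pi(d\vartheta)$ have mean zero and finite variance, and differ between classes.

These cover both extensions proposed by Ok et al. (2017): errors $N(b_u,(\sigma_u^2+s_z)\mathrm{Id})$ with distinct $s_z\ge0$, where $\mathbb Eb=0$ and $\|b\|^2,\sigma^2,\sigma^{-2}$ have finite means.

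The *basic model* has one class and errors $N(0,\sigma_u^2\mathrm{Id})$. Its crowd is an arbitrary law of $\sigma^2$ on $(0,\infty)$, with no moment conditions. We write $\lambda=\sigma^{-2}$, $\bar\lambda=\mathbb E\lambda$ and $k=rd$, and define
$$\mathcal L(s)=\mathbb Ee^{-s\lambda},\qquad \mathsf{Ora}(x)=\int_0^\infty\mathcal L(s)^x\,ds,\qquad q(h)=\mathbb E\frac{h^2}{h^2+\sigma^2}.\tag{1}$$
For an integer $\ell$, $\mathsf{Ora}(\ell)=\mathbb E(\lambda_1+\dots+\lambda_\ell)^{-1}$ is the error of an oracle that knows the variances of $\ell$ workers. The function $\mathsf{Ora}$ is convex. By Jensen's inequality $x\,\mathsf{Ora}(x)=\int\mathcal L(s/x)^xds$ is nonincreasing, and it tends to $1/\bar\lambda$ unless it is always infinite. The map $s\mapsto q(\sqrt s)$ is concave, and
$$q(h)\le1-\mathcal L(h^2)\le2q(h).\tag{2}$$
Let $\delta:(0,1)\to(0,\infty)$ be the inverse of $q$.

### 2.2 Schemes and Their Budgets

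A *scheme* is a randomized rule that requests answers, stops, and outputs $\hat\mu$. It is

- *static* if all requests are fixed in advance;
- *batch-adaptive* if each worker's tasks are chosen when she is hired, using earlier answers;
- *fully adaptive* if every request may depend on all earlier answers.

Its *budget* is $\sup_\mu\mathbb E[\text{number of answers}]/n$, and its *error* is $\sup_\mu\frac1{nd}\sum_i\mathbb E\|\hat\mu_i-\mu_i\|^2$. Let $B_{\rm sta}(\varepsilon)\ge B_{\rm bat}(\varepsilon)\ge B_{\rm ful}(\varepsilon)$ be the infimum of the budget over all $n$ and all schemes of the given kind with error at most $\varepsilon$. These schemes may know $\pi$, $p$ and $\varphi$.

Below, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise. We often use Anderson's (1955) inequality: for a standard Gaussian vector $Z$ and fixed $e$, $\|Z+e\|$ is stochastically larger than $\|Z\|$.

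## 3 Budget-Optimal Regression

### 3.1 Exact Budget at High Accuracy

Imagine interviewing one worker on tasks whose positions and classes are known. A *policy* $\rho$ is a randomized rule that picks a class $z(1)$, observes the error $X_1$, and then either stops or picks $z(2)$, and so on. It stops after $T\le r$ answers. It is *open-loop* if its choices ignore the errors. The policy $\rho_0$ asks $r$ questions with independent classes of law $p$.

The *transcript* is $(z(t),X_t)_{t\le T}$. Let $S_t$ be the conditional expectation of $-\nabla\log\varphi(X_t\mid\vartheta,z(t))$ given the whole transcript. By Bayes' rule, it is the same function of the transcript for every policy. Define
$$I_z(\rho)=\mathbb E\sum_{t\le T:\,z(t)=z}S_tS_t^\top,\qquad \kappa(\rho)=\frac{\mathbb ET}{d}\sum_zp_z^2\operatorname{tr}I_z(\rho)^{-1},\tag{3}$$
with $\kappa(\rho)=\infty$ if some $I_z(\rho)$ is singular. Put $\kappa_{\rm sta}=\kappa(\rho_0)$. Let $\kappa_{\rm bat}$ and $\kappa_{\rm ful}$ be the infima of $\kappa$ over open-loop policies and over all policies.

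**Theorem 1.** *Assume (A1) and (A2). For each $\bullet\in\{\rm sta,bat,ful\}$,*
$$B_\bullet(\varepsilon)\ge\kappa_\bullet/\varepsilon\ \text{ for all }\varepsilon>0,\qquad\text{and}\qquad\lim_{\varepsilon\to0}\varepsilon B_\bullet(\varepsilon)=\kappa_\bullet .$$
*The inequality needs only (A1). If there is one class, then $\kappa_{\rm bat}=\kappa_{\rm sta}$.*

Thus the design of the whole system reduces to the design of one interview. In the basic model, let $X\sim N(0,\sigma^2\mathrm{Id}_k)$ with $\sigma^2\sim\pi$, and write $X^{(1)}$ for its first coordinate. Then $\kappa_{\rm sta}=1/J_k$, where
$$J_k=\mathbb E\,\psi(X)^2,\qquad\psi(X)=\mathbb E[\lambda X^{(1)}\mid X].$$
For $k\ge3$ we have $\mathbb E\|X\|^{-2}=\bar\lambda/(k-2)$. Cauchy–Schwarz against $X^{(1)}/\|X\|^2$ and Jensen's inequality therefore give
$$(1-2/k)\,\bar\lambda\le J_k\le\bar\lambda.\tag{4}$$
So unknown reliabilities cost at most two scalar answers per worker.

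With full adaptivity, a random rotation makes the matrix in (3) a multiple of the identity. The constant is then the value of an optimal stopping problem:
$$\frac1{\kappa_{\rm ful}}=\sup_{1\le T\le r}\frac{\mathbb E\big[\hat\lambda_T^2\sum_{t\le T}\|X_t\|^2\big]}{d\,\mathbb ET},\qquad\hat\lambda_t=\mathbb E[\lambda\mid X_1,\dots,X_t].$$

### 3.2 Budget at Every Accuracy

If good workers are rare, the limit in Theorem 1 may be reached late, and if $\bar\lambda=\infty$ the theorem does not apply. The next result has neither restriction. Let $\sigma_1^2,\dots,\sigma_r^2$ be independent draws from $\pi$.

**Theorem 2.** *In the basic model with $rd\ge3$, for every crowd and every $\varepsilon>0$,*
$$B_{\rm sta}(\varepsilon)\asymp\inf\{x\ge1:\mathsf{Ora}(x)\le\varepsilon\},$$
$$B_{\rm bat}(\varepsilon)\asymp\Big(\mathbb E\frac{\varepsilon}{\varepsilon+\sigma^2}\Big)^{-1},\qquad B_{\rm ful}(\varepsilon)\asymp\Big(\mathbb E\max_{j\le r}\frac{\varepsilon}{\varepsilon+\sigma_j^2}\Big)^{-1},$$
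*where $\asymp$ hides only absolute constants.*

The third formula is the second one applied to the best of $r$ workers. Hence tracking workers saves at most a factor of order $r$, and this can be attained. For example, suppose a fraction $a\le1/2$ of the workers have variance $\varepsilon$ and the rest have variance $v\ge2\varepsilon/a$. The three budgets then have orders $a^{-1}\log(av/\varepsilon)$, $a^{-1}$ and $\max\{1,(ra)^{-1}\}$. Plain averaging needs order $v/\varepsilon$.

### 3.3 An Iterative Algorithm for Any Assignment

Consider the basic model with $k\ge3$ on a given $(\ell,r)$-regular graph, so that each task has $\ell$ workers and each worker has $r$ tasks. We treat each coordinate of each task as a scalar *item*, and let $i,j$ denote items when discussing the algorithm. Item $i$ has a set $M_i$ of $\ell$ workers. For $u\in M_i$, fix two other items $j,j'$ of $u$, her *witnesses* for $i$. Given current estimates $y$, put
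$$R_u(\theta)=(A_{iu}-\theta,\ A_{ju}-y_j,\ A_{j'u}-y_{j'}),\qquad w_h(x)=\frac h{\sqrt{h^2+\|x\|^2}}.$$

**A run** has a depth $D\ge1$ and a rate $\beta\in(0,1]$. For $0\le t\le D$ set
$$\alpha_t=2^{-11}4^{-t},\qquad\beta_t=2^{t-D-4}\beta,\qquad m_t=\alpha_t\beta_t\ell=2^{D-t}m_D.$$
We require $m_D\ge1$. In round $t$, each unused worker joins a set $U_t$ independently with probability $\beta_t$. Each worker still unused then joins $U_t'$ with probability $\beta_t$.

In round 0, $y_i$ is a median of the answers from $M_i\cap U_0$, or 0 if there are none. In round $t\ge1$, all items do the following in parallel.

1. Find $h=h_i$ with $8m_t\le\sum_{u\in M_i\cap U_t}w_h(R_u(y_i))^2\le32m_t$. If $|M_i\cap U_t|\le32m_t$, set $h_i=\infty$ instead and skip step 2.
2. Cut $[y_i-h,y_i+h]$ into $N_0$ equal cells, where $N_0$ is an absolute constant. Let $[\theta]$ be the left end of the cell containing $\theta$, and put
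$$\Psi(\theta)=\sum_{u\in M_i\cap U_t'}\operatorname{sgn}(A_{iu}-\theta)\,w_h(R_u([\theta])).$$
Replace $y_i$ by the supremum of the points of this interval where $\Psi>0$, or by $y_i-h$ if there are none.

For step 1, start from the $\lceil16m_t\rceil$-th smallest residual norm and halve $h$ until the upper inequality holds. This takes $O(\log\ell)$ halvings. Each round concentrates on a smaller fraction of the crowd. Early rounds need few workers, so the sample sizes form a geometric series.

**The interval** $\hat{\mathcal I}_i$ has a parameter $m_*\ge1$. Let $\mathcal I_0$ extend from the $\lceil\ell/4\rceil$-th smallest to the $\lceil\ell/4\rceil$-th largest answer to $i$. For each $D\ge1$ with $\alpha_D\ell\ge16m_*$, perform a run of depth $D$ and rate 1, starting with all workers unused. Let $\mathcal I_D=[y_i-h_i,y_i+h_i]$ at its end. Then $\hat{\mathcal I}_i$ is the last nonempty set among $\mathcal I_0,\ \mathcal I_0\cap\mathcal I_1,\ \mathcal I_0\cap\mathcal I_1\cap\mathcal I_2,\dots$

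**The refinement** has further parameters $k_0,\beta,b,\gamma$. Perform a run of rate $\beta$ and of the largest depth with $m_D\ge\log(1/\gamma)$, obtaining $y$. For $u\in M_i$, let $R_u$ be her residuals $A_{ju}-y_j$ on a fixed list of $k'=\min(k,k_0)$ of her items, with $i$ first. From the unused part of $M_i$, take disjoint sets $U$ and $U'$ of sizes $\lceil\beta\ell\rceil$ and $L=\lceil(1-3\beta)\ell\rceil$. With the kernel $K_b(v)=\frac1{4b}\operatorname{sech}^2\frac v{2b}$, define
$$\hat g(v)=\frac1{|U|}\sum_{u\in U}K_b(v-\log\|R_u\|),\qquad\hat a=k'-\frac{\hat g'}{\hat g},\qquad\hat\psi(x)=\hat a(\log\|x\|)\frac{x^{(1)}}{\|x\|^2},$$
$$\tilde\mu_i=y_i+\frac{\sum_{u\in U'}\hat\psi(R_u)}{\sum_{u\in U'}\partial_1\hat\psi(R_u)}.$$
If any of this is undefined, set $\tilde\mu_i=0$. The refined estimate $\hat\mu_i$ is the point of $\hat{\mathcal I}_i$ nearest to $\tilde\mu_i$. The interval takes $O(\ell\log^2\ell)$ operations per item, and the refinement takes $O(\ell^2)$.

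### 3.4 Performance Guarantee

**Theorem 3.** *Consider the basic model with $rd\ge3$, any crowd, any $(\ell,r)$-regular graph and any item $i$.*

*(a) With $m_*=1$, the midpoint of $\hat{\mathcal I}_i$ has mean squared error at most $\mathsf{Ora}(c\ell)$.*

*(b) For every $\eta>0$ there are parameters $m_*,k_0,\beta,b,\gamma$, depending only on $\eta$, such that if*
$$\gamma\ell\ge1\quad\text{and}\quad\gamma\ell\,\bar\lambda\,\mathsf{Ora}(\gamma\ell)\le1+\gamma,\tag{5}$$
*then $\mathbb E(\hat\mu_i-\mu_i)^2\le(1+\eta)/(\ell J_k)$.*

Condition (5) says that the oracle, given a fraction of the budget, is already close to its own asymptote. It holds for all large $\ell$ whenever $\bar\lambda<\infty$ and $\mathsf{Ora}\not\equiv\infty$, and it does not involve $n$ or $r$.

By Theorem 1, no static or batch-adaptive scheme with budget $\ell$ has error below $1/(\ell J_k)$. Under (5), every regular graph is therefore an optimal design within a factor $1+\eta$, and knowing the crowd gains no more than that factor.

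## 4 Proofs of Theorems

### 4.1 Proof of Theorem 1

Represent a worker by her type and an array of conditionally independent errors $X_{t,z}$, one for each *slot* $(t,z)$ with $t\le r$. The slot is used if her $t$-th task has class $z$. Put $\zeta_{t,z}=-\nabla\log\varphi(X_{t,z}\mid\vartheta,z)$. By (A1), it is square integrable and has mean zero given $\vartheta$.

**Lower bound.** Take a scheme with budget $B<\infty$ and error at most $\varepsilon$. Draw the $\mu_i$ independently from $N(0,\tau^2\mathrm{Id})$. Let $\zeta_{iu}$ be the variable $\zeta_{t,z}$ of the slot in which $u$ answers $i$, or zero if she never does.

Condition on the data, the scheme's randomness, all types and classes, and the other positions. The density of $\mu_i$ is then proportional to $e^{-\|\mu_i\|^2/2\tau^2}\prod_u\varphi(A_{iu}-\mu_i\mid\vartheta_u,z_i)$. Its logarithmic gradient is $-\mu_i/\tau^2+\sum_u\zeta_{iu}$. This is square integrable, since the $\zeta_{iu}$ are martingale differences and the expected number $\bar N$ of hired workers is finite. Integration by parts shows that $(\hat\mu_i-\mu_i)$ times its transpose has conditional mean $\mathrm{Id}$.

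Let $\mathcal F_s$ be generated by the positions, the classes, the scheme's randomness and the first $s$ answers. Put $\xi_{iu}=\mathbb E[\zeta_{iu}\mid\mathcal F_\infty]$ and $\Xi_i=-\mu_i/\tau^2+\sum_u\xi_{iu}$. Since $\hat\mu_i-\mu_i$ is $\mathcal F_\infty$-measurable,
$$\mathbb E\sum_{i:z_i=z}(\hat\mu_i-\mu_i)\Xi_i^\top=np_z\,\mathrm{Id}.\tag{6}$$

Given $\mathcal F_s$, the types are independent, and each has a law determined by its worker's own transcript. Hence the martingale $\mathbb E[\zeta_{iu}\mid\mathcal F_s]$ starts at zero and moves only when $u$ answers. Different workers answer at different times, so the terms of $\Xi_i$ are uncorrelated. Moreover, $\xi_{iu}$ is the score $S_t$ of the step at which $u$ answers $i$.

Now fix all randomness except the type and array of worker $u$. This determines whether she is hired. If she is, the scheme treats her according to a deterministic policy. Average these policies over $u$ and the fixed randomness, and normalize by $\bar N$. The result is a policy $\rho$ with $\bar N\,\mathbb ET\le nB$ and
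$$\mathbb E\sum_{i:z_i=z}\Xi_i\Xi_i^\top=\frac{np_z}{\tau^2}\mathrm{Id}+\bar NI_z(\rho)\preceq nG_z,\qquad G_z=\frac{p_z}{\tau^2}\mathrm{Id}+\frac{B}{\mathbb ET}I_z(\rho).$$

By (6) and the matrix Cauchy–Schwarz inequality, $d\varepsilon\ge\sum_zp_z^2\operatorname{tr}G_z^{-1}$. In particular $G_z\succeq p_z^2\mathrm{Id}/(d\varepsilon)$. So $BI_z(\rho)/\mathbb ET\succeq(1-a)G_z$, where $a=d\varepsilon/(\tau^2\min_zp_z)$. For large $\tau$ this gives $\varepsilon B\ge(1-a)\kappa(\rho)$.

For a batch-adaptive scheme, $\rho$ is open-loop. For a static scheme, $\rho$ first picks $T$ and then picks independent classes of law $p$. In that case, conditioning on further answers can only increase the second moment of a score. So $I_z(\rho)/\mathbb ET\preceq I_z(\rho_0)/r$, and $\kappa(\rho)\ge\kappa(\rho_0)$. With one class, every open-loop policy has this form. Letting $\tau\to\infty$ proves the lower bounds.

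**Upper bound.** Fix $\eta>0$ and a policy $\rho$ with $\kappa(\rho)<\infty$. Constants here may depend on these and on the model.

Truncate $S_t$ and subtract a small constant depending on $z(t)$. This gives bounded functions $g_{t,z}$ of the transcript that vanish unless slot $(t,z)$ is used and satisfy $\sum_t\mathbb Eg_{t,z}=0$. Put
$$H_z=\sum_t\mathbb E\,g_{t,z}\zeta_{t,z}^\top,\qquad V_z=\sum_t\mathbb E\,g_{t,z}g_{t,z}^\top.$$
Both converge to $I_z(\rho)$ as the truncation level grows. Choose the level so that $\operatorname{tr}(H_z^{-1}V_zH_z^{-\top})\le(1+\eta)\operatorname{tr}I_z(\rho)^{-1}$.

*First stage.* Give each task $\lceil\eta/\varepsilon\rceil$ workers who answer nothing else. Let $y_i$ be their average and $e_i=\mu_i-y_i$. By (A2), $\mathbb E[e_i\mid z_i]=0$. By the central limit theorem and convergence of second moments, $\|e_i\|^2/\varepsilon$ is uniformly integrable as $\varepsilon\to0$.

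The means of finitely many bounded Lipschitz functions separate the error laws of the classes. Estimate $z_i$ by the class $\hat z_i$ that best matches the averages of these functions over the residuals. Hoeffding's inequality and uniform integrability give
$$\mathbb P(\hat z_i\ne z_i)\le\mathbb P(\|e_i\|>c)+Ce^{-c/\varepsilon}=o(\varepsilon).$$
By Cauchy–Schwarz, $\mathbb E[e_i\mid\hat z_i]=o(\varepsilon)$ as well.

*Second stage.* Let $n_z$ count the tasks with $\hat z_i=z$. If some $n_z<r$, output $y$. The probability of this vanishes as $n\to\infty$. Otherwise hire a Poisson number of workers with mean $n\nu$, where $\nu=(1+2\eta)\kappa(\rho)/(\varepsilon\,\mathbb ET)$.

For each worker, fill the slots with distinct random tasks, drawing slot $(t,z)$ uniformly from estimated class $z$. Run $\rho$ on her residuals $A_{iu}-y_i$. For a task with $\hat z_i=z$, output
$$\hat\mu_i=y_i+\frac{n_z}{n\nu}H_z^{-1}\sum g_{t,z},$$
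where the sum is over all workers and slots that hold $i$.

Given the first stage, this sum is compound Poisson. So $\hat\mu_i-\mu_i$ has conditional mean $H_z^{-1}\bar g_i-e_i$ and conditional covariance $\frac{n_z}{n\nu}H_z^{-1}\bar V_iH_z^{-\top}$. Here $\bar g_i$ and $\bar V_i$ are the sums over $t$ of the first and second moments of $g_{t,z}$, given that slot $(t,z)$ holds $i$.

Let $n\to\infty$. These moments are bounded averages over the other tasks. They therefore converge in $L^2$ to their values when each other slot holds an independent task, conditioned on its estimated class.

If all of a worker's tasks are correctly classified, her array is just shifted by the vector $e=(e_{t,z})$ of their first-stage errors. By (A1) and continuity of translations in $L^1$, every bounded function $G$ of the transcript satisfies
$$\mathbb E_eG=\mathbb EG+\sum_{t,z}\mathbb E[G\zeta_{t,z}^\top]\,e_{t,z}+\mathrm{rem}(e),\tag{7}$$
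where $\|\mathrm{rem}(e)\|/\|e\|$ is bounded and tends to 0 as $e\to0$.

Apply (7) to each $g_{t,z}$ and sum over $t$. The constant terms cancel, and the slot holding $i$ contributes $H_ze_i$. The other slots contribute $o(\varepsilon)$, because only their mean errors enter. The remainder has mean square $o(\varepsilon)$ by uniform integrability, and so does the effect of misclassification. Hence $\mathbb E\|H_z^{-1}\bar g_i-e_i\|^2=o(\varepsilon)$. Similarly, $\bar V_i$ is bounded and tends to $V_z$ in probability.

The limiting error is therefore at most
$$\frac{1+\eta}{\nu d}\sum_zp_z^2\operatorname{tr}I_z(\rho)^{-1}+o(\varepsilon),$$
which is below $\varepsilon$ for small $\varepsilon$. The limiting budget is $\lceil\eta/\varepsilon\rceil+\nu(\mathbb ET+o(1))$. Letting $\eta\to0$ gives the upper bound for $B_{\rm ful}$. An open-loop $\rho$ gives a batch-adaptive scheme.

For $\rho_0$, give each second-stage worker $r$ uniformly random distinct tasks in advance, and label them by $\hat z$ afterwards. This scheme is static. In the limit it realizes $\rho_0$ with class probabilities $p_z+o(\varepsilon)$, which changes $\bar g_i$ and $\bar V_i$ by $o(\varepsilon)$. ∎

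### 4.2 Proof of Theorem 2

We use two lemmas, proved in the appendix. Let $\Delta_i=\max_{\theta\in\hat{\mathcal I}_i}|\theta-\mu_i|$.

**Lemma 1.** *At the end of a run, each item satisfies $|y_i-\mu_i|\le\delta(\alpha_D)\le h_i\le\delta(C_1\alpha_D)$ with probability at least $1-Ce^{-cm_D}$, where $C_1=2560$.*

**Lemma 2.** *We have $\mathbb P(\mu_i\notin\hat{\mathcal I}_i)\le Ce^{-cm_*}+2e^{-\ell/8}$. Moreover, $\mathbb P(\Delta_i>x)\le C\mathcal L(x^2)^{c\ell}$ whenever $\ell q(x)\ge256C_1m_*$, and for all $x>0$ if $m_*=1$.*

Integrating the tail and using the monotonicity of $x\,\mathsf{Ora}(x)$ gives, for $m_*=1$,
$$\mathbb E\Delta_i^2\le C\,\mathsf{Ora}(c\ell)\le\mathsf{Ora}(c\ell/C).\tag{8}$$
This proves the upper bound on $B_{\rm sta}$.

Put $Y=\varepsilon/(\varepsilon+\sigma^2)$, $\bar Y=\mathbb EY$ and $Q=\mathbb E\max_{j\le r}Y_j$. Let $\theta\in(0,1)$ solve $\theta=r\,\mathbb E(Y-\theta)_+$. Then $\theta\le Q\le2\theta$, as follows by taking expectations in
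$$\theta1\{\max_jY_j>\theta\}+\sum_j(Y_j-\theta)_+1\{Y_l\le\theta\ \forall l\ne j\}\le\max_jY_j\le\theta+\sum_j(Y_j-\theta)_+.$$

**Lower bounds.** Use the prior $N(0,\tau^2\mathrm{Id})$ again, and reveal all variances after the scheme stops. Task $i$ has posterior variance $v_i=(\tau^{-2}+\Lambda_i)^{-1}$ per coordinate, where $\Lambda_i$ is the sum of $\lambda_u$ over its workers. Hence $\frac1n\sum_i\mathbb Ev_i\le\varepsilon$.

For a static scheme with degrees $\ell_i$, letting $\tau\to\infty$ gives $\frac1n\sum_i\mathbb E\,\mathsf{Ora}(\ell_i)\le\varepsilon$. So $B\ge1$, and $\mathsf{Ora}(B)\le\varepsilon$ by convexity.

For any scheme, Jensen's inequality gives $\frac1n\sum_i\mathbb E\frac\varepsilon{\varepsilon+v_i}\ge\frac12$. The map $x\mapsto\varepsilon x/(1+\varepsilon x)$ is subadditive. So if worker $u$ gives $T_u$ answers,
$$\frac1n\mathbb E\sum_uT_uY_u\ge\frac12-\frac\varepsilon{\tau^2}.$$
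In a batch-adaptive scheme, $T_u$ is independent of $Y_u$, so the left side is at most $B\bar Y$. In general, $T_uY_u\le T_u\theta+r(Y_u-\theta)_+1\{T_u\ge1\}$, and the event $\{T_u\ge1\}$ is independent of $Y_u$. So the left side is at most $2B\theta$. Thus $B_{\rm bat}\ge1/(2\bar Y)$ and $B_{\rm ful}\ge1/(4Q)$.

For the upper bounds it suffices to reach error $C\varepsilon$, because dividing $\varepsilon$ by $C$ divides $\bar Y$ and $Q$ by at most $C$.

**Batch-adaptive scheme.** We first estimate one item. Put it in a triple of items lying in at most $\min(3,r)$ tasks. Let $h=\sqrt\varepsilon$ and $\ell=\lceil C/\bar Y\rceil$.

In one trial, $\ell$ workers answer the triple, and $y\in\mathbb R^3$ consists of the midpoints of its intervals with $m_*=1$. Let $e$ be its error. Another $\ell$ workers answer the triple, and we accept $y$ if their answers satisfy $\sum_uw_h(A_u-y)^2\ge1$. We repeat until a trial is accepted.

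By Lemma 2 and (2), $\|e\|\le3h$ with probability at least $1/2$. In that case Jensen's inequality shows that the sum has mean at least $\ell\bar Y/10\ge8$. Its variance is at most its mean. So a trial is accepted with probability at least $1/4$.

On the other hand, $\mathbb E\|Z+x\|^{-2}\le C/(1+\|x\|^2)$ in $\mathbb R^3$, as one sees by splitting according to whether $\|Z+x\|\ge\|x\|/2$. Markov's inequality then bounds the acceptance probability given $y$ by $C\varepsilon\ell q(\|e\|)/\|e\|^2$. Therefore
$$\mathbb E[\|e\|^2;\text{accept}]\le C\varepsilon\sum_{j=1}^3\mathbb E\,\ell q(|e_j|)\le C\varepsilon,$$
where the last step uses $\mathbb P(\ell q(|e_j|)>t)\le Ce^{-ct}$, from Lemma 2 and (2). One item thus has error $C\varepsilon$ at expected cost $C/\bar Y$. We do this for the first $\min(d,6)$ coordinates of each task.

If $d>6$, let $e\in\mathbb R^6$ be the error on these coordinates. Give each new worker the weight $\hat Y=\varepsilon/(\varepsilon+\|R\|^2)$, where $R$ is her residual on them. Hire until the weights sum to at least 1, and take the weighted average of the other coordinates.

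By Jensen's inequality, $\mathbb E[\hat Y\mid e]\ge\bar Y/(6+\|e\|^2/\varepsilon)$. By Wald's identity, the number $N$ of new workers satisfies $\mathbb EN\le C/\bar Y$. Anderson's inequality gives
$$\mathbb E[\hat Y^2\sigma^2\mid\sigma,e]\le\min(\sigma^2,\varepsilon^2/\sigma^2)\le2\varepsilon Y.$$
The error per coordinate is at most $\mathbb E\sum_{u\le N}\hat Y_u^2\sigma_u^2\le2\varepsilon\bar Y\,\mathbb EN\le C\varepsilon$.

**Fully adaptive scheme.** If $r<7$, then $Q\le6\bar Y$ and the previous scheme suffices. Otherwise let $s=\lfloor r/7\rfloor$. Set aside $6s$ *control tasks*, and estimate their first coordinates by the previous scheme so accurately that the error vector satisfies $\mathbb E\|e\|^2\le\varepsilon\bar Y/2$. The cost of this does not depend on $n$.

A worker passes through stages $t=1,\dots,s$. At stage $t$ she answers six new control tasks. Let $V_t$ be the mean of her $6t$ squared control residuals, and put $\hat Y_t=\varepsilon/(\varepsilon+V_t)$. If $t\ge2$ and $\hat Y_t<\theta/4$, she is dismissed. Otherwise she answers an unfinished ordinary task that is new to her, and this answer gets weight $\hat Y_t$.

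A task is finished once its weights sum to at least 1, and is estimated by the weighted average. Workers are hired one after another while at least $s$ ordinary tasks are unfinished. The remaining tasks and the control tasks go to the previous scheme, at a cost independent of $n$.

The total weight is at most $2n$. Let $W$ be the weight contributed by one worker. The first stage alone gives $\mathbb E[W\mid e]\ge\bar Y/(1+\|e\|^2/\varepsilon)$.

Suppose $\|e\|^2\le\varepsilon$. By the maximal inequality for reverse martingales, with probability at least $1/2$ all running means of her squared errors are at most $2\sigma^2$. Then $\hat Y_t\ge Y/4$ for all $t$, so
$$\mathbb E[W\mid e]\ge\tfrac s8\,\mathbb E[Y;Y\ge\theta]\ge\theta/112.$$
Wald's identity now bounds the number $N$ of workers:
$$\mathbb EN\le2n\Big(\frac{112}\theta+\frac{2\,\mathbb E\|e\|^2}{\varepsilon\bar Y}\Big)\le\frac{Cn}\theta.$$
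At most $8n/\theta$ ordinary answers are given at stages $t\ge2$. So these workers cost at most $13N+56n/\theta$, and the budget is at most $C/Q$ for large $n$.

Ordinary answers never affect weights or assignments. The expected squared error per coordinate, summed over finished tasks, is therefore at most $\mathbb E\sum\hat Y_t^2\sigma^2$, where the sum runs over all weighted answers. Terms with $V_t\ge\sigma^2/2$ are at most $2\varepsilon\hat Y_t$, so they total at most $4\varepsilon n$.

For the other terms, let $\chi_t$ be a chi-square variable with $6t$ degrees of freedom, divided by $6t$. By Anderson's inequality, the expected contribution of one worker, given $\sigma$ and $e$, is at most
$$\min(\sigma^2,\varepsilon^2/\sigma^2)\sum_{t\ge1}\mathbb E[\chi_t^{-2};\chi_t<1/2]\le C\varepsilon Y.$$
The series converges by Hölder's inequality, since $\mathbb E\chi_t^{-5/2}\le\mathbb E\chi_1^{-5/2}<\infty$ and $\mathbb P(\chi_t<1/2)\le e^{-ct}$. As $\bar Y\le2\theta$, these terms total at most $C\varepsilon\bar Y\,\mathbb EN\le C\varepsilon n$. ∎

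### 4.3 Proof of Theorem 3

Part (a) is (8). For part (b), inequality (4) gives $J_{k'}\ge(1-2/k_0)J_k$. After choosing $k_0$ large, we may therefore assume $k=k'\le k_0$. Rescale so that $\bar\lambda=1$, and hence $1/3\le J_k\le1$.

Fix $m_*$, $\beta<1/4$ and $b\le1/4$, and let $\gamma\to0$. Constants may now depend on $k_0,\beta,b$, except those from Lemma 2. All estimates are uniform over the crowd, the graph, $\ell$ and $\mu$, subject to (5).

**The preliminary estimate.** Put $x=\gamma\ell\ge1$ and $\upsilon=(\lambda-1)/x$. Bernoulli's inequality gives
$$\mathcal L(s/x)^x\ge e^{-s}\big(1+x\,\mathbb E[e^{-s\upsilon}-1+s\upsilon]\big).$$
Integrating over $s$ and using (5), we get $\mathbb E\frac{(\lambda-1)^2}{x+\lambda-1}\le\gamma$. The fraction is at least $\lambda/4$ when $\lambda>2x$. So for $\gamma\le1/8$,
$$\mathbb E[\lambda;\lambda>2\gamma\ell]\le4\gamma,\qquad\text{and hence}\qquad q(h)\ge h^2/4\ \text{ for }h^2\le1/(2\gamma\ell).\tag{9}$$
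The chosen depth has $\alpha_D\le C\log(1/\gamma)/\ell$. By Lemma 1 and (9), each item satisfies $(y_j-\mu_j)^2\le C\log(1/\gamma)/\ell$ with probability $1-O(\gamma^c)$.

Write $R_u=X_u+e_u$, where $e_u$ lists the errors $\mu_j-y_j$ on the items of $u$. For unused workers, the $X_u$ are independent copies of $X$, independent of the run. Define
$$\Omega(x,x')=\min\Big(1,\frac{\|x-x'\|}{\|x\|}\Big)\big(\|x\|^{-2}+\|x'\|^{-2}\big),\qquad\omega(t)=\mathbb E\big[\lambda\min(1,t\sqrt\lambda)^{1/5}\big].$$
Given $\sigma$, apply Hölder's inequality with exponents $5$ and $5/4$, together with $\mathbb E\|Z+x\|^{-5/2}\le\mathbb E\|Z\|^{-5/2}<\infty$. This gives the first bound in
$$\mathbb E\,\Omega(X,X+e)\le C\omega(\|e\|),\qquad\mathbb E\sum_{u\in M_i}\omega(\|e_u\|)=O(\ell\gamma^c).\tag{10}$$
The second follows from $\omega(t)\le\min\{1,\,4\gamma+(2t^2\gamma\ell)^{1/10}\}$ and the bound on $y$. The appendix deduces the following from (9) and (10).

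**Lemma 3.** *In $L^2$ of the law of $X$, $\|\hat\psi-\psi\|\le\epsilon_b+o_P(1)$, where $\epsilon_b$ depends only on $b$ and $k$ and tends to 0 as $b\to0$.*

**The correction.** Condition on the run and on the answers from $U$. Since $|K_b^{(j)}|\le CK_b$ for $j\le3$, the function $\hat a$ and its first two derivatives are bounded. So the derivatives of $\hat\psi$ of order $j\le2$ are $O(\|x\|^{-1-j})$, and
$$|\hat\psi(x)-\hat\psi(x')|^2+|\partial_1\hat\psi(x)-\partial_1\hat\psi(x')|\le C\Omega(x,x').$$

Gaussian integration by parts gives $H:=\mathbb E\,\partial_1\hat\psi(X)=\mathbb E\,\hat\psi(X)\psi(X)$. By symmetry, $\mathbb E\hat\psi(X+e)=0$ whenever $e^{(1)}=0$, however large the other coordinates are. Integrating in the first coordinate and using (10),
$$\mathbb E\hat\psi(X+e_u)=(\mu_i-y_i)\big(H+O(\omega(\|e_u\|))\big).$$
Also by (10), $\hat\psi(R_u)-\hat\psi(X_u)$ has variance $O(\omega(\|e_u\|))$. Therefore
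$$\sum_{U'}\hat\psi(R_u)=\sum_{U'}\hat\psi(X_u)+(\mu_i-y_i)LH+o_P(\sqrt\ell).$$

In the denominator, replacing $R_u$ by $X_u$ costs $O_P(\ell\gamma^c)$ by (10). Terms with $\lambda_u>2\gamma\ell$ contribute $O(\gamma\ell)$ in $L^1$ by (9). Each other term has moment of order $5/4$ at most $C(\gamma\ell)^{1/4}$. We use the inequality of von Bahr and Esseen (1965): independent centered variables satisfy $\mathbb E|\sum\xi_u|^{5/4}\le2\sum\mathbb E|\xi_u|^{5/4}$. It gives $\sum_{U'}\partial_1\hat\psi(R_u)=LH+O_P(\ell\gamma^c)$.

For small $b$, Lemma 3 keeps $H$ away from zero. Since $\gamma^c\sqrt{\log(1/\gamma)}\to0$, we obtain
$$\sqrt L\,(\tilde\mu_i-\mu_i)=\frac1{H\sqrt L}\sum_{U'}\hat\psi(X_u)+o_P(1).$$
So for each fixed $M$,
$$\limsup_{\gamma\to0}\mathbb E\min\{M,\ell(\tilde\mu_i-\mu_i)^2\}\le\frac{(\sqrt{J_k}+\epsilon_b)^2}{(1-3\beta)(J_k-\epsilon_b\sqrt{J_k})^2}.\tag{11}$$

**The tails.** Take $M=1024C_1m_*$. By (9), Lemma 2 applies to all $x^2\ge M/\ell$. Projection onto an interval that contains $\mu_i$ cannot increase the error. Hence
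$$\ell\,\mathbb E(\hat\mu_i-\mu_i)^2\le\mathbb E\min\{M,\ell(\tilde\mu_i-\mu_i)^2\}+M\,\mathbb P(\mu_i\notin\hat{\mathcal I}_i)+C\ell\int_{M/\ell}^\infty\mathcal L(s)^{c\ell}ds.$$
By (2), (9) and (5), the last term is at most $C\ell e^{-cM/8}\mathsf{Ora}(c\ell/2)\le Ce^{-cM/8}$ for small $\gamma$.

Choose $m_*$ so that the last two terms total at most $\eta/3$ in the limit. Choose $\beta$ and $b$ so that the right side of (11) is at most $(1+\eta/3)/J_k$. Then take $\gamma$ small. ∎

## 5 Conclusion

At high accuracy, the minimum budget for crowdsourced regression is determined by the best way to interview a single worker, even with biases and unequal difficulties. In the basic model it has a closed form, up to constants, at every accuracy. Its exact non-adaptive constant is attained on any regular graph without a prior.

The results have limits. The schemes of Theorem 1 and the adaptive schemes of Theorem 2 use the law of the crowd and may need many tasks. Theorems 2 and 3 require $rd\ge3$ and cover only the basic model. Their absolute constants are large, and we report no experiments. At small budgets the optimum is determined only up to constants, so the exact finite-degree optimality proved by Ok et al. (2017) for two close variances does not follow from our results.

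## A Proofs of Lemmas

### A.1 Proof of Lemma 1

**One worker.** Let $X=\sigma Z\in\mathbb R^3$ with $\sigma^2\sim\pi$, and fix $e,e'\in\mathbb R^3$. We claim the following, with an absolute constant $c_0>0$.

- (i) $\mathbb Ew_h(X+e)^2\le q(h)$.
- (ii) If $\|e\|\le3h$, then $\mathbb Ew_h(X+e)^2\ge q(h)/10$.
- (iii) $\mathbb E|w_h(X+e)-w_h(X+e')|\le\|e-e'\|\,q(h)/h$.
- (iv) If $a:=e^{(1)}>0$, then $\mathbb E\operatorname{sgn}(X^{(1)}+a)\,w_h(X+e)\ge0$. If also $\|e\|\le3h$, it is at least $c_0q(a)$.

For (i), Anderson's inequality reduces to $e=0$. Then $w_h(X)^2$ is a concave function of $\|Z\|^{-2}$, whose mean is 1. Claim (ii) is Jensen's inequality. Claim (iii) follows from (i) and $\|\nabla w_h\|\le w_h^2/h$.

For (iv), condition on $\sigma$ and on the last two coordinates of $X$. With $\phi_\sigma$ the $N(0,\sigma^2)$ density, the expectation is
$$\int_0^\infty w_h(x,\cdot,\cdot)\,\phi_\sigma(x-a)\,(1-e^{-2xa/\sigma^2})\,dx\ge0.$$
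Restrict to $x-a\in[\sigma/2,\sigma]$ and $|X^{(2)}|,|X^{(3)}|\le\sigma$, a region of constant Gaussian measure. If $\|e\|\le3h$, then on this region $w_h\ge h/\sqrt{19(h^2+\sigma^2)}$ and $1-e^{-2xa/\sigma^2}\ge a/(a+\sigma)$. Since $h\ge a/3$, their product is at least $ca^2/(a^2+\sigma^2)$.

**One round.** Call item $i$ *accurate* after round $t$ if $|y_i-\mu_i|\le\delta(\alpha_t)$. Let $f_t$ be the largest probability, over items, of not being accurate.

For round 0, the Gaussian tail bound and (2) give $\mathbb P(|X^{(1)}|>x)\le\mathcal L(x^2/2)\le1-q(x)/2$. So $\sum_{u\in M_i\cap U_0}\operatorname{sgn}(A_{iu}-\mu_i+\delta(\alpha_0))$ has mean at least $m_0/2$ and variance at most $2^{11}m_0$. Bernstein's inequality and symmetry give $f_0\le2e^{-cm_0}$.

Now let $t\ge1$, $\alpha=\alpha_t$ and $m=m_t$. Call a worker in $M_i$ *ready* if she is unused and both her witnesses were accurate after round $t-1$. Over the whole run, workers are used independently, each with probability at most $1/4$. So at most half of $M_i$ is ever used, except with probability $e^{-\ell/8}$. By Markov's inequality, at most a quarter of $M_i$ has an inaccurate witness, except with probability $8f_{t-1}$. This needs no independence between items, which is why the graph may be arbitrary.

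Thus, outside an event of probability $9f_{t-1}+e^{-\ell/8}$, item $i$ is accurate and has at least $\ell/4$ ready workers before each of $U_t$ and $U_t'$ is drawn. In each step we condition on such a past. The variances and noises of unused workers are independent of it.

The sum in step 1 is increasing in $h$. At $h=\delta(4\alpha)$ its mean is at most $4m$, by (i). At $h=\delta(C_1\alpha)$ its mean is at least $C_1m/40=64m$, by (ii) for the ready workers. By Chernoff's bound, with probability $1-2e^{-cm}$, step 2 is not skipped and
$$\delta(4\alpha)\le h\le\delta(C_1\alpha).$$
In particular $\mu_i\in[y_i-h,y_i+h]$.

For step 2, fix a cell and freeze its weights. Take a point $\theta\le\mu_i-\delta(\alpha)$ in its closure. For a ready worker, $R_u(\theta)=X+e$ with $e^{(1)}\ge\delta(\alpha)$ and $\|e\|\le\sqrt6\,h$. By (iv) and (iii), the signed sum at $\theta$ has mean at least
$$\frac{c_0m}4-\frac{2C_1m}{N_0}\ge\frac{c_0m}8,\qquad\text{where }N_0=\lceil16C_1/c_0\rceil.$$
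Its terms are independent and bounded by 1, and its variance is at most $C_1m$ by (i). So it is positive with probability $1-e^{-cm}$.

With frozen weights the sum is nonincreasing in $\theta$, so one point per cell suffices. By symmetry, with probability $1-2N_0e^{-cm}$ the function $\Psi$ is positive up to $\mu_i-\delta(\alpha)$ and negative from $\mu_i+\delta(\alpha)$ on. Then $i$ is accurate after round $t$.

We have shown $f_t\le9f_{t-1}+Ce^{-cm_t}$, and the same bound covers a failure of the bounds on $h_i$. Since $m_{D-j}=2^jm_D$ and $m_D\ge1$, the final failure probability is at most $C\sum_{j\ge0}9^je^{-c2^jm_D}\le Ce^{-cm_D}$. ∎

### A.2 Proof of Lemma 2

By Hoeffding's inequality, $\mathbb P(\mu_i\notin\mathcal I_0)\le2e^{-\ell/8}$. The run of depth $D$ violates the conclusion of Lemma 1 with probability at most $Ce^{-c\alpha_D\ell}$. Summing over $D$ proves the first claim.

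Suppose first that $\mathcal L(x^2)<2^{-16}$. Since $\hat{\mathcal I}_i\subseteq\mathcal I_0$, the event $\Delta_i>x$ requires at least $\ell/4$ errors larger than $x$ in absolute value. Each has probability at most $\mathcal L(x^2/2)\le\mathcal L(x^2)^{1/2}$. So
$$\mathbb P(\Delta_i>x)\le2^\ell\mathcal L(x^2)^{\ell/8}\le\mathcal L(x^2)^{\ell/16}.$$

Otherwise $-\log\mathcal L(x^2)\le Cq(x)$ by (2), and it suffices to prove the bound $Ce^{-c\ell q(x)}$. This is trivial if $m_*=1$ and $\ell q(x)<256C_1$. So assume $\ell q(x)\ge256C_1m_*$.

Let $D$ be the least index with $4C_1\alpha_D\le q(x)$. Then $D\ge1$ and $\alpha_D>q(x)/(16C_1)$, so the runs of depths $1,\dots,D$ are all performed. With probability $1-Ce^{-c\ell q(x)}$, the intervals $\mathcal I_0,\dots,\mathcal I_D$ all contain $\mu_i$, and the radius $h_i$ of the last satisfies $q(h_i)\le C_1\alpha_D$. Then $\hat{\mathcal I}_i\subseteq\mathcal I_D$ and $\Delta_i\le2h_i$. Finally $q(2h_i)\le4q(h_i)\le q(x)$, so $\Delta_i\le x$. ∎

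### A.3 Proof of Lemma 3

The density of $\log\|Z\|$ is $\chi(v)\propto\exp(kv-e^{2v}/2)$. It satisfies $k\chi-\chi'=\tilde\chi$, where $\tilde\chi(v)=e^{2v}\chi(v)$. Let $g=\mathbb E\chi(\cdot-\log\sigma)$ be the density of $\log\|X\|$. Then
$$a(v):=k-\frac{g'(v)}{g(v)}=\mathbb E\big[\|Z\|^2\,\big|\,\log\|X\|=v\big],\qquad\psi(x)=a(\log\|x\|)\frac{x^{(1)}}{\|x\|^2}.$$
Write $\|F\|_*=\int|F(v)|e^{-2v}dv$. Then $k\|\hat\psi-\psi\|^2=\|(\hat a-a)^2g\|_*$.

Let $\Gamma$ be an independent variable with density $K_b$. Put $g_b=g*K_b$ and $a_b=k-g_b'/g_b$. Then $a_b$ is the conditional mean of $\|Z\|^2$ given $\log\|X\|+\Gamma$.

The density $\chi$ is positive, continuous and unimodal. So for each $v$ we have $\chi\ge c\chi(v)$ on one of $[v-1,v]$ and $[v,v+1]$. Hence $g\le Cg_b$ for all $b\le1/4$, with $C$ depending only on $k$.

**Smoothing error.** Since $\bar\lambda=1$, we have $\|\mathbb EF(\cdot-\log\sigma)\|_*\le\|F\|_*$ for every $F$. Therefore
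$$\|g_b-g\|_*+\|a_bg_b-ag\|_*\le\|\chi*K_b-\chi\|_*+\|\tilde\chi*K_b-\tilde\chi\|_*=:\epsilon_b',$$
and $\epsilon_b'\to0$ as $b\to0$. By Jensen's inequality, $\|a^3g\|_*\le\mathbb E\|Z\|^4$ and $\|a_b^3g_b\|_*\le\mathbb E\|Z\|^4\,\mathbb Ee^{-2\Gamma}$. Both are bounded uniformly in $b\le1/4$.

Where $\max(a,a_b)\le s$, use $|a_b-a|g\le|a_bg_b-ag|+a_b|g_b-g|$. Elsewhere use $(a_b-a)^2\le(a^3+a_b^3)/s$. This gives
$$\|(a_b-a)^2g\|_*\le\inf_{s>0}\big\{s(1+s)\epsilon_b'+C/s\big\}=:\epsilon_b^2,$$
which depends only on $b$ and $k$ and tends to 0 with $b$.

**Sampling error.** Now fix $b$. The functions $\hat a$ and $a_b$ are bounded, and
$$(\hat a-a_b)g_b=(g_b'-\hat g')+(\hat g'/\hat g)(\hat g-g_b).$$
Hence $\|(\hat a-a_b)^2g\|_*\le C(\|\hat g-g_b\|_*+\|\hat g'-g_b'\|_*)$. We bound the first norm. The second is treated in the same way, since $|K_b'|+|K_b''|\le CK_b$.

We have $\|K_b(\cdot-\log\|x\|)-K_b(\cdot-\log\|x'\|)\|_*\le C\Omega(x,x')$. By (10), replacing $R_u$ by $X_u$ in $\hat g$ therefore changes it by $o_P(1)$ in this norm. After the replacement,
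$$\mathbb E|\hat g(v)-g_b(v)|\le\min\big\{2g_b(v),\,C\sqrt{g_b(v)/\ell}\big\}.$$
The region $e^{-2v}\le\sqrt\gamma\,\ell$ contributes $O(\gamma^{1/4})$, by Cauchy–Schwarz. For the remaining region, put $\xi=\|Z\|^{-2}e^{-2\Gamma}$, which is integrable and independent of $\lambda$. By (9), this region contributes at most
$$2\,\mathbb E[\lambda\xi;\lambda\xi>\sqrt\gamma\,\ell]\le8\gamma\,\mathbb E\xi+2\,\mathbb E\big[\xi;\xi>1/(2\sqrt\gamma)\big],$$
which tends to 0. The triangle inequality in $L^2$ completes the proof. ∎
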